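# Secondary gradient descent can follow the wrong eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^m$ be smooth, with $0$ a regular value. Gradient descent on $L=|F|$ with a small step size $\tau$ oscillates across $M=F^{-1}(0)$ and drifts along it. Arora, Li and Panigrahi proved that the drift is the gradient flow of the top eigenvalue $\lambda_1$ of $DF\,DF^T$, provided that $\lambda_1$ is simple, the starting point is suitable, and a little noise is injected. They expected that the noise could be removed. We show that it cannot. We construct a $C^\infty$, non-analytic map $F:\mathbb R^4\to\mathbb R^3$ with simple eigenvalues on $M$, for which gradient descent abandons the flow of $\lambda_1$ and follows the flow of $\lambda_2$. This happens for every small $\tau$, with probability tending to $1$ over a ball of suitable starting points of radius proportional to $\tau$. In the other direction, whenever $\lambda_1$ is simple, a noise-free run from a suitable starting point follows the flow of $\lambda_1$ as long as the loss stays much larger than $\tau^2$.

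## 1. Introduction

This paper concerns the minima selected by gradient descent on $L=|F|$, where $F:\mathbb R^n\to\mathbb R^m$ is smooth, $0$ is a regular value, and $|\cdot|$ is the Euclidean norm. The global minima form a manifold $M=F^{-1}(0)$ of codimension $m$. Gradient flow stops on reaching $M$. Gradient descent with step size $\tau$ keeps jumping across $M$, and in $\tau^{-2}$ steps it can travel a distance of order one along it.

Cooper [C18] described this secondary gradient descent for $m=1$ and found that it minimizes $|\nabla F|^2$. In higher codimension, the candidates for that role are the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $DF\,DF^T$. Oscillation along any eigenvector below the top is linearly unstable, so one expects the *sharpness* $\lambda_1$ to be minimized.

Arora, Li and Panigrahi [ALP22] proved this when $\lambda_1$ is simple, for suitable starting points within $O(\tau)$ of $M$. Their algorithm periodically adds noise of size about $\tau^{100}$. They attributed the need for noise to a limitation of their analysis and expected that it could be removed. Later work on reaching flat minima assumes an auxiliary Lyapunov function [J26], uses adaptive step sizes [CAH26], or treats large steps on a smooth loss near its flat minima [MV26].

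Our main result, Theorem 2, is that the noise is necessary. There is a smooth $F$, with simple eigenvalues on all of $M$, for which gradient descent aligns with the top eigenvector, follows the predicted flow, and then switches to the second eigenvector. It stays on this unstable oscillation for order $\tau^{-2}$ steps, and the example can be arranged so that the sharpness grows by any prescribed factor.

One loss works for all small step sizes, and for all but a fraction $O(\tau^7)$ of a ball of starting points of radius proportional to $\tau$. So neither a generic step size nor a generic starting point in this ball restores the prediction. The loss is $C^\infty$ but not analytic.

The mechanism involves a parameter from Cooper's computation: the fraction $a$ of each step that lies on one side of $M$. This fraction drifts, and the switch becomes possible when it reaches $0$. Theorem 1 shows that, from suitable starting points, a failure always requires such a close approach to $M$.

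Our construction combines two familiar ideas: delayed loss of stability [N87, B91], and the use of an instability to aim an orbit with a tiny kick [SOGY90]. The difficulty is that the kick must come from the loss, which does not know $\tau$. We make the iterate record its own step size in a spare coordinate.

## 2. Discrete gradient descent for $L=|F|$: theory

A *run* with step size $\tau$ is a sequence satisfying
$$x_{t+1}=x_t-\tau\nabla L(x_t),\qquad \nabla L=DF^TF/|F|.$$
None of the runs we consider meets $M$. Write $G=DF\,DF^T$, and let $e$ be a unit eigenvector of $G$ for $\lambda_1$. When $\lambda_i$ is simple, the *$\lambda_i$-flow* on $M$ is
$$\dot q=-\tfrac14\nabla_M\lambda_i(q).$$

We call starting points $x_0=x_0(\tau)$ *admissible* if there is a constant $c>0$ such that, at $x_0$,
$$|e\cdot F|\ge c\tau,\qquad |F|\le\tfrac12\tau\lambda_1,\qquad F\cdot G^{-1}F\le\tau|F|. \tag{2.1}$$
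Thus the oscillation has begun, and it has a component along $e$. Throughout, $c$ and $C$ denote positive constants independent of $\tau$.

**Theorem 1.** *Let $F$ be smooth with $0$ a regular value, and suppose $\lambda_1$ is simple on $M$. Let $q:[0,T]\to M$ solve the $\lambda_1$-flow. Consider runs with $\tau\to0$ and admissible starting points $x_0\to q(0)$. If*
$$\tau^{-2}\min_{t\le T/\tau^2}L(x_t)\to\infty,$$
*then $\max_{t\le T/\tau^2}|x_t-q(\tau^2t)|\to0$.*

The proof uses the growth of the top component found in [ALP22], projection to $M$ as in [LWA22], and an energy modelled on that of Goles and Olivos [GO80].

**Proof.** Stop the run if it leaves a small compact neighborhood of the curve. The final estimate will show that this does not happen. Put
$$y_t=F(x_t)/\tau,\quad \ell_t=|y_t|,\quad u_t=y_t/\ell_t,\quad p_t=|e\cdot y_t|,\quad \alpha_t=1-(e\cdot u_t)^2.$$
We evaluate $G$, $e$ and $\lambda=\lambda_1$ at $x_t$. They change by $O(\tau)$ in one step. By hypothesis $\ell_t\ge K\tau$ with $K\to\infty$, and we may assume $K\le\tau^{-1/2}$. Taylor's theorem gives
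$$y_{t+1}=y_t'+O(\tau),\qquad y_t':=(\ell_t-G)u_t.$$

*The size of the oscillation.* Let
$$E_t=y_t\cdot G^{-1}y_t-\ell_t=y_t\cdot G^{-1}y_t'.$$
While $E_t\le1$, the vector $y_t$ is bounded, and expanding gives
$$E_{t+1}=E_t-D_t+O(\tau),\qquad D_t=|y_t'|+u_t\cdot y_t'\ge0.$$
If $E_t>0$, then $u_t\cdot G^{-1}y_t'>0$, so the angle between $y_t'$ and $-u_t$ is bounded below. Then $D_t\ge c|y_t'|\ge c'E_t$. Since $E_0\le0$, we get $E_t\le C\tau$ for all $t$.

Suppose $\ell_t>\lambda/2$. The bound on $E_t$ and the Cauchy–Schwarz inequality give $u_t\cdot Gu_t\ge\ell_t-C\tau$. Hence
$$|y_t'|^2\le(\lambda-2\ell_t)\,u_t\cdot Gu_t+\ell_t^2\le\ell_t(\lambda-\ell_t)+C\tau\le\lambda^2/4+C\tau.$$
Call $t$ *low* if $\ell_t\le\lambda/2+C_0\tau$. For a suitable $C_0$, every time that is not low is followed by a low time. Time $0$ is low.

*Alignment with $e$.* For every $t$ we have
$$p_{t+1}=|\lambda-\ell_t|\,\frac{p_t}{\ell_t}+O(\tau),\qquad \ell_{t+1}^2\alpha_{t+1}\le C(\alpha_t+\tau). \tag{2.2}$$
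If $t$ is low and $i>1$, then
$$(\lambda-\ell_t)^2-(\lambda_i-\ell_t)^2=(\lambda-\lambda_i)(\lambda+\lambda_i-2\ell_t)\ge c.$$
So at low times
$$\ell_{t+1}\le\lambda-\ell_t-c\alpha_t+C\tau. \tag{2.3}$$

Divide time into blocks, one beginning at each low time. Blocks have length one or two. If block $j$ begins at $t$, write $p_{(j)}=p_t$. Put $\beta_j=(\lambda/2-\ell_t)_+$ if it has length one, and $\beta_j=\alpha_t$ if it has length two. Then
$$p_{(j+1)}\ge(1+c\beta_j)\,p_{(j)}-C\tau. \tag{2.4}$$
For length one this follows from (2.2). For length two, (2.2) and (2.3) give
$$p_{t+1}/\ell_{t+1}\ge p_t/\ell_t-C\tau,\qquad \lambda-\ell_{t+1}\ge\ell_t+c\alpha_t-C\tau,$$
and we apply (2.2) once more.

For each $t$ in block $j\ge1$, we also have
$$\alpha_t\le C(\beta_{j-1}+\beta_j+\tau). \tag{2.5}$$
In a block of length two this follows from (2.2), without the term $\beta_{j-1}$. In a block of length one, either $\ell_t<\lambda/4$, so that $\beta_j>\lambda/4$, or (2.2) gives $\alpha_t\le C(\alpha_{t-1}+\tau)$. In the latter case, if block $j-1$ has length two, we have just bounded $\alpha_{t-1}$. If it has length one, (2.3) gives $c\alpha_{t-1}\le\beta_{j-1}+\beta_j+C\tau$.

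We now show by induction that $p_{(j)}\ge K\tau/4$, starting from $p_{(0)}\ge c$. If $p_{(j)}\ge K\tau/2$, the next bound follows from (2.4). Otherwise $\alpha\ge3/4$ at the start of block $j$. Then $\beta_{j-1}+\beta_j\ge c$ by (2.5), and
$$p_{(j+1)}\ge(1+c')p_{(j-1)}-C\tau\ge K\tau/4.$$

Consequently $\log p_{(j+1)}\ge\log p_{(j)}+c\beta_j-C/K$. Summing this and using (2.5), we obtain
$$\tau^2\sum_t\alpha_t\le C(K^{-1}+\tau)\to0. \tag{2.6}$$

*The drift.* Let $\pi$ be the nearest-point projection to $M$, and let $\phi$ be one of its components. Since $DF\,\nabla\phi$ vanishes on $M$, it equals $WF$ for a smooth matrix function $W$. For fixed $u$, put $X=DF^Tu$. Differentiating $\nabla\phi\cdot X=u\cdot WF$ along $X$ gives
$$\nabla^2\phi(X,X)+\tfrac12\nabla\phi\cdot\nabla(u\cdot Gu)=u\cdot WGu+O(|F|).$$
Therefore, with $u=u_t$,
$$\phi(x_{t+1})-\phi(x_t)=-\tfrac{\tau^2}4\nabla\phi\cdot\nabla(u\cdot Gu)-\tau^2\,u\cdot W(\ell_t-\tfrac12G)u+O(\tau^3).$$
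Replacing $u$ by $\pm e$ costs $O(\tau^2\sqrt{\alpha_t})$, which sums to $o(1)$ by (2.6). The first term becomes $-\frac{\tau^2}4\nabla\phi\cdot\nabla\lambda_1$. For the second, use
$$2\lambda(\ell_t-\lambda/2)=\ell_t^2-\ell_{t+1}^2+O(\alpha_t+\tau).$$
The coefficient $e\cdot We/(2\lambda)$ changes by $O(\tau)$ per step, so summation by parts shows that the second term sums to $o(1)$. Thus, uniformly in $t$,
$$\pi(x_t)=\pi(x_0)-\frac{\tau^2}4\sum_{l<t}\nabla_M\lambda_1(\pi(x_l))+o(1).$$
Gronwall's inequality and $|x_t-\pi(x_t)|=O(\tau)$ finish the proof. $\square$

## 3. Discrete gradient descent on a diagonal loss: an example

We now study an example in which the iterates do come very close to $M$. Write $x=(q,s)=(q,s_1,s_2,s_3)$. For a small $\gamma>0$, let
$$\lambda_1=1-2\gamma\sin q,\qquad \lambda_2=\tfrac12+\tfrac14\sin q,\qquad\lambda_3=\tfrac1{20},\qquad g_i=\sqrt{\lambda_i},$$
$$F_0=\bigl(g_1\tanh s_1,\ g_2\,(s_2+\tfrac13s_2^3),\ g_3s_3\bigr),\qquad L_0=|F_0|.$$
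Then $M$ is the $q$-axis, and $G=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ on $M$. Near $q=0$, the $\lambda_1$-flow increases $q$ and the $\lambda_2$-flow decreases it. Since $L_0$ is even in each $s_i$, each hyperplane $\{s_i=0\}$ is invariant.

Put $\epsilon=\tau^2$. In this section, constants are also independent of $\gamma$, provided it is small.

### 3.1. Pairs of steps

To describe oscillation along the $s_i$-axis, for $i=1$ or $2$, we use the coordinates
$$a=\frac{s_i}{\tau g_i(q)},\qquad w_j=\frac{s_j}{\tau g_i(q)},\qquad\theta_j=\frac{w_j}a\qquad(j\ne i).$$
Put $r_j=\lambda_j/\lambda_i$, $\kappa_1=-1$ and $\kappa_2=1$.

**Lemma 1.** *For $0<a\le3/4$ and small $q,\theta,\epsilon$, two steps of gradient descent on $L_0$ are given by*
$$\hat q=q+\epsilon Q,\qquad\hat a=a+\epsilon A+\sum_{j\ne i}\theta_j^2B_j,\qquad\hat w_j=\theta_j\mu_j. \tag{3.1}$$
*Here $Q,A,B_j,\mu_j$ are bounded holomorphic functions of $(q,a,(\theta_j^2)_j,\epsilon)$ on a fixed complex neighborhood of $\{0\}\times[0,3/4]\times\{0\}\times\{0\}$, and they are real for real arguments. At $\theta=0$, $\epsilon=0$,*
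$$Q=-\tfrac12\lambda_i',\qquad A=\kappa_i\lambda_i(1-2a),\qquad\mu_j=(a-r_j)\Bigl(1-\frac{r_j}{1-a}\Bigr).$$
*If also $a=0$, then $B_j=\frac12r_j(1-r_j^2)$.*

**Proof.** The factor $a$ cancels from $F_0/|F_0|$, so the first step is analytic in $(q,a,\theta,\epsilon)$, including at $a=0$. After it, the new value of $a$ is close to $a-1$ and so is bounded away from $0$. The second step is therefore analytic too. Each step changes $q$ by a multiple of $\epsilon$, and evenness gives the stated dependence on $\theta$.

At $\epsilon=0$, one step is
$$(a,w)\mapsto(a,w)-\frac{(a,\ (r_jw_j)_j)}{\sqrt{a^2+\sum r_jw_j^2}}.$$
Linearizing two such steps in $w$ gives $\mu_j$. At $a=0$, two steps give
$$\hat a=\Bigl(1+\sum r_j^3\theta_j^2\Bigr)^{-1/2}-\Bigl(1+\sum r_j\theta_j^2\Bigr)^{-1/2},$$
which gives $B_j$.

Finally take $\theta=0$, and write $z=s_i/\tau$ and $g=g_i$. Up to $O(\epsilon^2)$, one step is
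$$q\mapsto q-\epsilon g'|z|,\qquad z\mapsto z-\operatorname{sgn}(z)\,g\,(1+\epsilon\kappa_iz^2).$$
To the same accuracy, two steps give
$$\hat q=q-\epsilon gg',\qquad \hat z=(1-\epsilon g'^2)z+\epsilon\kappa_ig^2(g-2z),\qquad g(\hat q)=(1-\epsilon g'^2)g.$$
This gives $Q$ and $A$. $\square$

Take $i=1$, and let $\Sigma$ be the plane $\{s_2=s_3=0\}$. Setting $\theta=0$ in (3.1) gives a map $S(q,a)=(\hat q,\hat a)$, which is also defined for slightly negative $a$. It differs from the identity by a map with Lipschitz constant $O(\epsilon)$. Its $k$-th iterate follows, at time $k\epsilon$ and with error $O(\epsilon)$, the equations
$$q'=\gamma\cos q,\qquad a'=-\lambda_1(1-2a). \tag{3.2}$$
So if $a$ starts just below $1/2$, it lingers there and then falls to $0$ in finite time.

### 3.2. Landing on the hyperplane $s_1=0$

Let $|q|\le\gamma$ and $|a-\frac1{10}|\le10^{-3}$. Write $(\bar q_k,\bar a_k)=S^k(q,a)$, and let $N+1$ be the first index with $\bar a_{N+1}\le0$. Then $N$ is comparable to $1/\epsilon$. We call $(q,a,\epsilon)$ *good* if
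$$\bar a_N>\epsilon^5\qquad\text{and}\qquad\bar a_{N+1}<-\epsilon^5.$$
The next lemma says that an exponentially small value of $w_2$ can remove the top component exactly. The index $k$ counts pairs of steps.

**Lemma 2.** *For small $\epsilon$, there is a real analytic function $\delta(q,a,w_3,\epsilon)$, defined when $(q,a,\epsilon)$ is good and $|w_3|<\epsilon^{21}$, with the following properties.*

1. *The run for $L_0$ that starts at $(q,a,w_2,w_3)$ with $w_2=\delta$ satisfies $|q_k-\bar q_k|+|a_k-\bar a_k|\le\epsilon^{3/2}\bar a_N$ and $\theta_k=o(1)$ for $k\le N$. Moreover,*
$$a_{N+1}=0,\qquad c\epsilon^{5/2}\le|w_{2,N+1}|\le C\epsilon^{1/2},\qquad|w_{3,N+1}|\le e^{-c/\epsilon}.$$
2. *The function $\delta$ and each of its derivatives are $O(e^{-c/\epsilon})$. Each derivative of $\bar a_N$ and $\bar a_{N+1}$ is bounded by a power of $1/\epsilon$.*

**Proof.** Fix a good triple. Along its orbit, $r_2=\frac12+O(\gamma)$ and $r_3=\frac1{20}+O(\gamma)$.

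*The direction $s_2$ expands.* When $r_2=\frac12$, Lemma 1 gives $\mu_2=-(1-2a)^2/(4-4a)$. So the values $\bar\mu_{2,k}$ along the orbit satisfy $|\bar\mu_{2,k}|\ge\max(\frac18,\frac32\bar a_k)$. Put
$$\Pi_k=\prod_{l<k}\frac{\bar\mu_{2,l}}{\bar a_{l+1}}.$$
Then
$$|\Pi_N|\ge(3/2)^N,\qquad|\Pi_k/\Pi_N|\le8\bar a_N(2/3)^{N-1-k}\quad(k<N). \tag{3.3}$$

*The direction $s_3$ contracts overall.* Let $\nu(a)=|a-\frac1{20}|+\eta$, and consider
$$\int_0^{\bar a_0}\log\frac{\nu(a)}a\,\frac{da}{1-2a}.$$
For $\eta=0$ this is negative. Indeed, the integrand is negative for $a>\frac1{20}$. On $[0,\frac1{20}]$, the reflection $a\mapsto\frac1{20}-a$ reverses the sign of the logarithm, and the negative half has the larger weight. Fix $\eta\in(0,\frac1{20})$ so small that the integral is still negative for all permitted $\bar a_0$.

For small $\gamma$ and $\epsilon$, we have $|\mu_3|\le\nu(\bar a_k)$ at and near the $k$-th point of the orbit. Also
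$$\bar a_k-\bar a_{k+1}=\epsilon(1-2\bar a_k)\bigl(1+O(\gamma+\epsilon)\bigr).$$
Thus $\epsilon\sum_{k\le N}\log(\nu(\bar a_k)/\bar a_k)$ approximates the integral. The singularity at $0$ causes no difficulty: it is monotone and integrable, and the last term is $O(\epsilon\log(1/\epsilon))$. The terms are first negative and then positive. Hence
$$\prod_{l<k}\frac{\nu(\bar a_l)}{\bar a_l}\le1\quad(k\le N),\qquad\prod_{l\le N}\frac{\nu(\bar a_l)}{\bar a_l}\le e^{-c/\epsilon}. \tag{3.4}$$

*The nonlinear orbit.* Let $(q_0,a_0,w_{3,0},\epsilon')$ range over the complex polydisc of radius $\epsilon^{20}$ about $(q,a,0,\epsilon)$. Put $\theta_{2,0}=\xi/\Pi_N$, where $\xi$ is complex and $|\xi|\le C\epsilon^{1/2}$. Iterate (3.1) with parameter $\epsilon'$, and write $d_k=|q_k-\bar q_k|+|a_k-\bar a_k|$. We claim that, for $k\le N$,
$$d_k\le\epsilon^{3/2}\bar a_N,\qquad\theta_{2,k}=\bigl(1+O(\epsilon^{1/2})\bigr)\,\xi\,\frac{\Pi_k}{\Pi_N},\qquad|w_{3,k}|\le2\epsilon^{20}\prod_{l<k}\frac{\nu(\bar a_l)}{\bar a_l}. \tag{3.5}$$

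Suppose this holds for all $l<k$. By (3.3) and (3.4), we have $|\theta_{3,l}|\le4\epsilon^{15}$ and
$$\sum_{l<k}|\theta_l|^2\le C\bigl(|\xi|^2\bar a_N^2+\epsilon^{29}\bigr).$$
Lemma 1 gives $d_{l+1}\le(1+C\epsilon)d_l+C|\theta_l|^2+C\epsilon^{20}$. Therefore
$$d_k\le C\bigl(\epsilon^{19}+|\xi|^2\bar a_N^2\bigr). \tag{3.6}$$
Since $\epsilon^5<\bar a_N\le2\epsilon$, this proves the first bound in (3.5).

It follows that each factor $\mu_2/a_{l+1}$ in the recursion for $\theta_2$ has relative error $O(\epsilon^{3/2})$ compared with $\bar\mu_{2,l}/\bar a_{l+1}$. Each factor $\mu_3/a_l$ in the recursion for $w_3$ has modulus at most $(1+2\epsilon^{3/2})\nu(\bar a_l)/\bar a_l$. There are $O(1/\epsilon)$ factors, so the other two bounds follow.

*Aiming.* One more application of (3.1), together with (3.6), gives
$$a_{N+1}=\bar a_{N+1}+B_*\xi^2+o(|\xi|^2)+O(\epsilon^{19}),$$
where $B_*=\frac12r_2(1-r_2^2)>0$ is evaluated at $\bar q_N$. Let $\xi_*=(-\bar a_{N+1}/B_*)^{1/2}$, so that $c\epsilon^{5/2}\le\xi_*\le C\epsilon^{1/2}$.

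By Rouché's theorem, $a_{N+1}$ has exactly one zero in the disc $|\xi-\xi_*|<\xi_*/2$. This zero is $(1+o(1))\xi_*$. It is holomorphic on the polydisc, and by uniqueness it is real for real parameters. Define $\delta=a_0\xi/\Pi_N$ at this zero. Uniqueness also shows that nearby good triples give the same function.

For real parameters, $a_k>0$ for $k\le N$, so the orbit of (3.1) is a run of gradient descent. Statement 1 follows from (3.1), (3.4) and (3.5).

On the polydisc we have $|\delta|\le(2/3)^N$. Taking $\xi=w_{3,0}=0$ shows that $\bar a_N$ and $\bar a_{N+1}$ are bounded and holomorphic there. Cauchy's estimates give statement 2. $\square$

### 3.3. After the landing

**Lemma 3.** *There is a small constant $h>0$ such that, for $k\le h/\epsilon$ further pairs of steps, the run of Lemma 2 stays in $\{s_1=0\}$ and follows the $\lambda_2$-flow with error $O(\tau)$. Its even iterates satisfy $|s|\ge c\tau(\epsilon^{5/2}+k\epsilon)$, and its odd iterates satisfy $|s|\ge c\tau$.*

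**Proof.** By symmetry we may assume $s_2>0$ at the landing. Use Lemma 1 with $i=2$ and $\theta_1=0$. In these coordinates,
$$c\epsilon^{5/2}\le a_0\le C\epsilon^{1/2},\qquad |w_{3,0}|\le e^{-c_0/\epsilon}$$
for some $c_0>0$.

As long as $|w_3|\le e^{-c_0/(2\epsilon)}$ and $k\epsilon$ is small, $\theta_3$ is exponentially small and $\epsilon/4\le a_{k+1}-a_k\le\epsilon$. During this time $w_3$ grows by a factor of at most
$$\prod_{k\le h/\epsilon}\frac{C}{a_0+k\epsilon/4}\le\epsilon^{-3}\exp\Bigl(\frac{C'h\log(1/h)}\epsilon\Bigr).$$
For small $h$ this is less than $e^{c_0/(3\epsilon)}$, so the bound on $w_3$ persists. The conclusions follow from (3.1). $\square$

This oscillation is linearly unstable. With $r_1=\lambda_1/\lambda_2>1$, a small $s_1$-component is multiplied in each pair of steps by approximately
$$\frac{\mu_1}a=1+\frac{r_1(r_1-1)}{a(1-a)}>1.$$

## 4. Secondary descent on the second eigenvalue: theory

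The runs in Lemma 2 start on a set of measure zero that depends on $\tau$. We now change the loss so that it steers typical runs extremely close to that set.

**Theorem 2.** *For every $R>1$ there is a $C^\infty$ map $F:\mathbb R^4\to\mathbb R^3$ with the following properties. The value $0$ is regular, $M=F^{-1}(0)$ is the $q$-axis, and $\lambda_1>\lambda_2>\lambda_3$ on $M$. There are constants $q_0$ and $z_0,\rho,T,C>0$ such that, for every sufficiently small $\tau$, the ball $\mathcal B_\tau$ with center $(q_0,\tau z_0,0,0)$ and radius $\rho\tau$ consists of admissible starting points.*

*If $x_0$ is uniform in $\mathcal B_\tau$, then with probability $1-O(\tau^7)$ the run for $L=|F|$ satisfies*
$$\max_{t\le T/\tau^2}|x_t-q(\tau^2t)|=O(\tau).$$
*Here $q$ is a curve in $M$ starting at $q_0$. For some $T_1=T_1(x_0,\tau)\in(0,T)$, it follows the $\lambda_1$-flow on $[0,T_1]$ and the $\lambda_2$-flow on $[T_1,T]$, and*
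$$\lambda_1(q(T))\ge R\,\lambda_1(q_0).$$
*The same conclusion holds if an arbitrary vector of length at most $e^{-C/\tau^2}$ is added at each step.*

The proof occupies the rest of this section.

With $h$ from Lemma 3, choose a smooth function $\Gamma(q)\ge0$ that vanishes for $q\ge-h/40$ and equals $2R$ for $q\le-h/20$. Add $\Gamma$ to $\lambda_1$ in the definition of $F_0$, keeping the names $F_0$ and $L_0$. Section 3 still applies for small $\gamma$. Before landing, our runs stay where $\Gamma=0$, and on $\{s_1=0\}$ the gradient of $L_0$ does not involve $\Gamma$.

We will construct $L=L_0+P$ for each small $\gamma$, and choose $\gamma$ at the end. The step size is always taken small after all other choices.

### 4.1. Recording the step size

Let $\chi$ be smooth, positive on $(-4,-1)$, and zero elsewhere. Let $\psi_0$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. Define
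$$P_1=s_3\,e^{-1/s_1}\,\chi\Bigl(\frac q{100\gamma s_1^2}\Bigr)\,\psi_0\Bigl(\frac{s_2}{s_1}\Bigr)\psi_0\Bigl(\frac{s_3}{s_1}\Bigr)\qquad(s_1>0),$$
and $P_1=0$ for $s_1\le0$. This function is smooth. It is also *flat* at the origin, meaning that all its derivatives vanish there.

Let $\mathcal D$ be the box of parameters $\omega=(v,z,\tau)$ with
$$-8.5\le v\le-4.5,\qquad|z-\tfrac1{10}|\le10^{-4},\qquad0\le\tau\le\tau_0.$$
For $\tau>0$, let $X_t(\omega)$ be the run for $L_0+P_1$, with step size $\tau$, from $X_0=(\gamma\tau^2v,\tau z,0,0)$. It stays in $\{s_2=0\}$, which we identify with $\mathbb R^3$.

**Lemma 4.** *For small $\tau_0$, the map $\omega\mapsto X_{15}(\omega)$ embeds $\mathcal D\cap\{\tau>0\}$ in $\mathbb R^3$. Each derivative of its inverse is bounded by $e^{O(1/\tau)}$.*

**Proof.** Use the coordinates $(v,z_1,z_3)=(q/(\gamma\tau^2),\,s_1/\tau,\,s_3/\tau)$. For $z_1\ne0$, a step extends smoothly to $\tau=0$. The part coming from $L_0$ is a smooth function of $\tau^2$, and the part coming from $P_1$ is flat in $\tau$. At $\tau=0$ and $z_3=0$, the step is
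$$(v,z_1)\mapsto(v+|z_1|,\ z_1-\operatorname{sgn}z_1). \tag{4.1}$$
Thus any fixed number of iterates are smooth on $\mathcal D$, and the even ones have $z_1=z+O(\tau^2)$. At those iterates, $e^{-1/(\tau z_1)}$ is therefore $e^{-1/(\tau z)}$ times a smooth positive function on $\mathcal D$.

Each step multiplies $z_3$ by $1-\tau\lambda_3/L_0$. This factor is smooth on $\mathcal D$, and at $\tau=0$ it equals $1-1/(20|z_1|)>0.4$. A step from an even iterate also subtracts $e^{-1/(\tau z_1)}\chi(v/(100z_1^2))$. Among $v,v+1,\dots,v+7$, at least one number lies in $[-3,-2]$. It follows that at $X_{15}$,
$$z_3=-e^{-1/(\tau z)}Y(\omega), \tag{4.2}$$
with $Y$ smooth and positive on $\mathcal D$.

On $\{s_1<0,\ s_3<0\}$, introduce the coordinates
$$U=\Bigl(\frac q{\gamma s_1^2},\ s_1\log\frac{s_3}{s_1},\ -s_1\Bigr).$$
By (4.1) and (4.2), $U\circ X_{15}$ is smooth on all of $\mathcal D$. At $\tau=0$ it equals
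$$\Bigl(\frac{v+7+z}{(1-z)^2},\ \frac{1-z}z,\ 0\Bigr),$$
and the $\tau$-derivative of its last component is $1-z>0$. So it is injective on the face $\tau=0$ and has invertible derivative there. By compactness it embeds $\mathcal D$ when $\tau_0$ is small.

Finally, the derivatives of $U$ are bounded by powers of $1/|s_1|$ and $1/|s_3|$. By (4.2), these are $e^{O(1/\tau)}$. $\square$

So the point $X_{15}$ determines $\tau$, and the loss can use this information.

### 4.2. The kick

Write $(q^+,a^+,w_3^+)$ for the coordinates of $X_{16}(\omega)$ from Section 3.1, with $i=1$. By (4.2), $|w_3^+|<\epsilon^{21}$. Compute $\bar a_N$ and $\bar a_{N+1}$ from $(q^+,a^+,\epsilon)$.

Let $\psi$ be smooth, zero on $(-\infty,2]$, and equal to $1$ on $[3,\infty)$. Define
$$\zeta(\omega)=\zeta_0(z,\tau)\,\psi\Bigl(\frac{-6\gamma\epsilon-q(X_0)}{\epsilon^5}\Bigr)\psi\Bigl(\frac{q(X_2)+6\gamma\epsilon}{\epsilon^5}\Bigr)\psi\Bigl(\frac{\bar a_N}{\epsilon^5}\Bigr)\psi\Bigl(\frac{-\bar a_{N+1}}{\epsilon^5}\Bigr).$$
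Here $\zeta_0$ is a smooth cutoff that equals $1$ when $|z-\frac1{10}|\le10^{-5}$ and $\tau\le\tau_0/2$. It vanishes near $|z-\frac1{10}|=10^{-4}$ and near $\tau=\tau_0$.

The function $\zeta$ vanishes near every point at which $N$ jumps, so it is smooth for $\tau>0$. By Lemma 2, its derivatives are bounded by powers of $1/\tau$. On its support, $(q^+,a^+,\epsilon)$ is good and $-7-o(1)\le v\le-6$.

Using Lemma 4, define $\Psi(q,s_1,s_3)$ by
$$\Psi(X_{15}(\omega))=-\zeta(\omega)\,g_1(q^+)\,\delta(q^+,a^+,w_3^+,\epsilon)$$
where $\zeta(\omega)\ne0$, and by $\Psi=0$ elsewhere. It is smooth away from the origin. By Lemmas 2 and 4, each of its derivatives at $X_{15}(\omega)$ is bounded by
$$e^{-c/\tau^2+O(1/\tau)}.$$
Since $|X_{15}|$ is comparable to $\tau$, the function $\Psi$ is smooth on $\mathbb R^3$ and flat at the origin.

Put
$$P_2=s_2\,\Psi(q,s_1,s_3)\,\psi_0(s_2/s_1).$$
Let $P$ be $P_1+P_2$ multiplied by a cutoff equal to $1$ near the origin. Its support lies in
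$$\{|q|\le400\gamma s_1^2,\ |s_2|\le|s_1|,\ |s_3|\le|s_1|\}. \tag{4.3}$$
This set meets $M$ only at the origin, and near the origin $L_0$ is comparable to $|x|$ on it. Hence $P/L_0$ extends to a smooth function that is flat along $M$. Choose the cutoff so that $|P/L_0|\le1/2$, and set
$$F=(1+P/L_0)F_0,\qquad L=|F|=L_0+P.$$
The maps $F$ and $F_0$ have the same zero set and the same Taylor series along it. In particular, they have the same eigenvalues on $M$. Note that $F$ does not depend on $\tau$.

### 4.3. Runs that start in the plane $\Sigma$

Call the solution of (3.2) through $(0,\frac1{10})$ the *reference solution*. Take a point of $\Sigma$ whose coordinates $(q,a)$ are sufficiently close, depending on $\gamma$, to the point of this solution with $a=\frac14$. Call it *favorable* if its $S$-orbit satisfies
$$|\bar q_k+6\gamma\epsilon|>4\epsilon^5,\qquad|\bar a_k|>4\epsilon^5, \tag{4.4}$$
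up to and including the first negative $\bar a_k$.

**Lemma 5.** *The run for $L$ from a favorable point follows its $S$-orbit, with error smaller than every power of $\tau$, until just after it crosses $q=0$. From then on it is one of the runs described in Lemmas 2 and 3.*

**Proof.** Let $X_0=X_0(\omega)$ be the last point of the $S$-orbit with $q<-6\gamma\epsilon$, and number the steps from there. Closeness to the reference solution gives $|z-\frac1{10}|<10^{-5}$. The effect of $P_1$ on $X_{16}$ is flat in $\tau$, so (4.4) gives $\zeta(\omega)=1$.

On $\{s_2=0\}$, the gradient of $P_2$ is $\Psi$ times the unit vector in the $s_2$-direction. So the step for $L$ from $X_{15}(\omega)$ produces the coordinates
$$(q,a,w_2,w_3)=\bigl(q^+,\ a^+,\ \delta(q^+,a^+,w_3^+,\epsilon),\ w_3^+\bigr).$$
This is the starting point in Lemma 2. It remains to check that $P_1$ acts only at times $0,\dots,14$, and $P_2$ only at time $15$.

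Before the landing, $q$ grows by about $\gamma\epsilon$ in each pair of steps. By (4.3), only boundedly many iterates around time $0$ can meet the support of $P$. For these, (4.1) is accurate to $o(1)$. After the landing, $s_1=0$ and $s_2\ne0$, so the run stays outside (4.3).

The function $P_1$ can act only at even times, and only where $q/(\gamma\epsilon)$ lies in $[-4.1,-0.9]$. This excludes negative times and all times from $16$ on.

The function $P_2$ can act only at odd times, and only where $q/(\gamma s_1^2)$ lies in $[0.1,1.4]$. At time $15+2j$, this quantity is
$$\frac{v+7+j+z}{(1-z)^2}+o(1).$$
This excludes $|j|\ge2$.

For $j=\pm1$, let $\omega_-$ and $\omega_+$ describe the iterates at times $-2$ and $2$. Both iterates lie in $\Sigma$, and both parameters lie in $\mathcal D$. By the first two $\psi$-factors, $\zeta$ vanishes within distance $c\epsilon^4$ of each. The iterate at time $13$ is $X_{15}(\omega_-)$, so it receives no kick. The iterate at time $17$ is within $O(e^{-c/\epsilon})$ of $X_{15}(\omega_+)$, so by Lemma 4 it is outside the support of $P_2$. $\square$

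We also need to know how quickly nearby runs separate from this one. For $|s|=O(\tau)$ we have $\|\nabla^2L\|\le C/|s|$. Since $P$ is flat along $M$, the constant can be taken independent of $\gamma$ once $\tau$ is small. Write $s^{(t)}$ for the $s$-component of the $t$-th iterate. On the ball of radius $|s^{(t)}|/2$ about that iterate, one step has Lipschitz constant at most $1+C\tau/|s^{(t)}|$.

Follow a favorable run until $h/\epsilon$ pairs after its landing. It has $O(1/\epsilon)$ steps. Its odd iterates have $|s|\ge c\tau$. By Lemmas 2 and 3, an even iterate $j$ pairs before or after the landing has
$$|s|\ge c\tau\bigl(\epsilon^5+(j-1)_+\epsilon\bigr).$$
Since $\log(1/a)$ is integrable at $0$, it follows that
$$\prod_t\Bigl(1+\frac{C\tau}{|s^{(t)}|}\Bigr)\le e^{C_1/\epsilon}. \tag{4.5}$$
The constant $C_1$ depends on $R$ but not on $\gamma$.

### 4.4. Runs that start in a ball

Choose $b$ with $b\log(6/5)\ge C_1+2$. Let $(q_0,a_0)$ be the point of the reference solution a time $b$ before it reaches $a=\frac14$. Then $\frac14<a_0<\frac12$. Take $\gamma$ so small that $q$ stays close to $0$, and $\Gamma$ vanishes, on this part of the solution. Put $z_0=g_1(q_0)a_0$.

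The radius $\rho$ will be small, and $C_b$ denotes constants that depend on $b$ but not on $\rho$. On $\mathcal B_\tau$ we have
$$F=\tau\bigl(\lambda_1a_0\,e+O(\rho)+o(1)\bigr),\qquad e=(1,0,0).$$
So (2.1) holds. For each $j$, the component of $F$ in the eigenspaces of $\lambda_j,\dots,\lambda_3$ also has length below $\tau\lambda_j$, with a margin of order $\tau$. Thus these points meet the starting conditions of [ALP22] as well.

*Collapse onto $\Sigma$.* For $a\in[\frac14,\frac12]$, and for $r_2=\frac12$ and $r_3=\frac1{20}$, Lemma 1 gives
$$\Bigl|\frac{\mu_j}a\Bigr|=\Bigl|1-\frac{r_j(1-r_j)}{a(1-a)}\Bigr|\le0.81.$$
Hence, near the reference solution and for small $w$, the derivative of $\hat w$ with respect to $w$ has norm at most $5/6$. Let $k_0=\lfloor b/\epsilon\rfloor$. By induction and Gronwall's inequality, for $k\le k_0$,
$$|w_k|\le\rho_k:=C\rho\,(5/6)^k.$$
Moreover, $a_k$ is within $C_b\rho$ of the reference solution, and $q_k$ is within $O(\tau)$ of it. These iterates do not meet (4.3).

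Project $x_{2k_0}$ to $\Sigma$, and suppose the projection is favorable. The distance between the two points is at most $e^{-(C_1+1)/\epsilon}$. By (4.5), their runs stay within $e^{-1/\epsilon}$ of each other until $h/\epsilon$ pairs after the landing. This is much smaller than the radii of the balls on which the Lipschitz bounds hold.

*The projection is usually favorable.* Compare two runs with the same initial $w$. Let $\Delta_k$ be the difference of their $(q,a)$-coordinates, and $\Delta_k'$ the difference of their $w$-coordinates. Lemma 1 gives
$$|\Delta_{k+1}-\Delta_k|\le C\epsilon|\Delta_k|+C\rho_k\bigl(|\Delta_k|+|\Delta'_k|\bigr),$$
$$|\Delta'_{k+1}|\le\tfrac56|\Delta'_k|+C\rho_k|\Delta_k|.$$
Since $\sum\rho_k=O(\rho)$, the second inequality gives $|\Delta_k'|\le\max_{l\le k}|\Delta_l|$. The first then gives $|\Delta_k|\le C_b|\Delta_0|$, and in turn
$$|\Delta_{k_0}|\ge(e^{-Cb}-C_b\rho)\,|\Delta_0|.$$
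Take $\rho$ small enough that this coefficient is positive. For each fixed initial $w$, the map from the initial $(q,a)$ to $(q_{k_0},a_{k_0})$ then has a uniformly Lipschitz inverse.

The initial density in the coordinates $(q,a,w)$ is $O(1/\tau)$. So $(q_{k_0},a_{k_0})$ has density $O(1/\tau)$ on a bounded set. The same holds for each of its $O(1/\epsilon)$ relevant iterates under $S$. A union bound shows that (4.4) fails with probability
$$O(\epsilon^{-1}\cdot\tau^{-1}\cdot\epsilon^5)=O(\tau^7).$$

*The path.* Let $b'$ be the time the reference solution takes from $(q_0,a_0)$ to $a=0$, and set $T=2(b'+\frac34h)$. For small $\rho$, the landing occurs after $k$ pairs, where $|k\epsilon-b'|<h/5$. Put $T_1=2k\epsilon$.

Up to the landing, the run follows the $\lambda_1$-flow with error $O(\tau)$. By Lemma 3, it then follows the $\lambda_2$-flow until step $T/\tau^2$, which is between $h/(2\epsilon)$ and $h/\epsilon$ further pairs. Each of these pairs decreases $q$ by about $\epsilon/8$, starting from $q=O(\gamma)$. For small $\gamma$ we get $q(T)\le-h/20$, and so
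$$\lambda_1(q(T))\ge2R\ge R\,\lambda_1(q_0).$$

Finally, the product of the one-step Lipschitz constants over the whole run is at most $e^{C_b/\epsilon}$. Perturbations of length $e^{-(C_b+1)/\epsilon}$ at each step therefore change the run by an exponentially small amount. This proves Theorem 2. $\square$

## 5. Discussion

The expectation that secondary gradient descent minimizes the top eigenvalue rests on the instability of the other oscillations. Theorem 2 shows why instability is not enough. During $\tau^{-2}$ steps, the stable oscillation compresses the transverse directions by a factor $e^{-c/\tau^2}$. That is the precision needed to stay on an unstable oscillation for a comparable time. Noise of polynomial size destroys this precision, and the conclusion of [ALP22] is restored.

The counterexample has limits. Its loss is smooth but not analytic, and the construction is not claimed to survive rounding errors. Its starting points lie within $O(\tau)$ of $M$, as in the second-phase theorems of [C18] and [ALP22]. We have not treated a starting distribution independent of $\tau$, or the normalized gradient descent that [ALP22] also studies.

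Two questions remain. Can the noise be removed when $F$ is analytic? And for smooth $F$, where between $e^{-C/\tau^2}$ and $\tau^{100}$ does noise become sufficient? For the first question, Theorem 1 shows where to look: from admissible starting points, a run can leave the $\lambda_1$-flow only if its loss drops to order $\tau^2$ or below.
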